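\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,epigraph}
\usepackage[hyperfootnotes=false]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}
\renewcommand{\thesubsubsection}{\thesubsection.\Alph{subsubsection}}

\newtheorem*{theorem}{Theorem}
\newtheorem{arule}{Rule}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Om}{O_{\mathrm{m}}}
\newcommand{\av}[1]{\overline{#1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Transformers at Initialization in One Forward Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of Dinan, Yaida, and Zhang: under the
neural-tangent scaling, the preactivation covariance and the mean neural tangent
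kernel of a Transformer are diagonal in the embedding index, are of order one,
and obey explicit recursions. Differentiating along one random direction in
parameter space puts both kernels inside a single Gram matrix, which three
elementary estimates carry from stem to head. The weights need not be Gaussian.
For smooth activations, we prove the originally asserted $O(1/n)$ errors when the
number of channels per head is fixed, and show that they fail when it grows.
\end{abstract}

\tableofcontents

\section{Theoretical Groundwork}\label{sec:theory}

\epigraph{\textit{'Til all are one.}}{Optimus Prime}

Much of what we know about wide neural networks comes from two kernels, one for
signals and one for gradients~\cite{Neal,Jacot,PDLT}. Dinan, Yaida, and
Zhang~\cite{DYZ} worked out both for Transformers~\cite{Vaswani} and used them to
choose width scalings for hyperparameters. Their note states no formal theorem,
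so we take its main result to be the claims announced at the start of its
\S I.1 and \S I.3, along with the block formulas derived there. The derivation
crosses the network twice, the second time with explicit Jacobians. It also needs
a Wick expansion for attention and assumes a bound on correlations between
neurons.

The result has several rigorous relatives. Hron et al.~\cite{Hron} found both
limiting kernels for attention with Gaussian weights and infinitely many heads,
using a central limit theorem for exchangeable variables. Tensor programs give
neural tangent kernels from a master theorem, with a different normalization of
the attention scores~\cite{Yang,Golikov}. Their recent extensions describe the
forward pass with the usual normalization, Gaussian weights, and finitely many
heads~\cite{Sakai,ZhuLi}. Closest to us in method is Hanin's work on fully
connected networks~\cite{Hanin21,Hanin22}. From it we borrow the plan of
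conditioning on earlier layers, following averages over neurons, and expanding in
the conditional covariance. Hanin also carries derivatives with respect to the
input along the forward pass.

Here we'll carry a derivative with respect to the \emph{parameters}, in one random
direction. The neural tangent kernel then becomes the covariance of one more
forward signal. We'll cross the network once, with no products of Jacobians, no
interlayer correlations to neglect, and no master theorem.

In Part~\ref{sec:theory}, we'll fix the model in \S\ref{sub:model}, prove our tools
in \S\ref{sub:tools}, and state and prove the theorem, block by block, in
\S\ref{sub:main}. In Part~\ref{sec:practice}, we'll treat activations with kinks and
recover the group-wise learning rates. Appendix~\ref{app:heads} shows why the error
terms of Ref.~\cite{DYZ} must be amended to involve the number of
heads.\footnote{A word on scope. Ref.~\cite{DYZ} leaves regularity assumptions
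unstated. Our order-one claims and limiting formulas cover \texttt{ReLU}, but our
error \emph{rates} need a smooth activation, such as the \texttt{GELU} used in its
experiments. Its AdamW scalings come from a prescription; we prove the gradient
estimates that the prescription uses and claim nothing about training dynamics.}

\setcounter{subsection}{-1}
\subsection{A Crash Course on the Model}\label{sub:model}

The letters $a,b$ stand for sample--token pairs $(\alpha,t)$, where $\alpha$ lies in
a finite dataset $\mathcal D$ and $t\le T$. A bar averages over the neuron index,
so that $\av{z_az_b}=\frac1n\sum_i z_{a;i}z_{b;i}$. We write $\av{zz}$ for the
matrix of these numbers and put $\var z_a=\av{z_a^2}-(\av{z_a})^2$. With
$\epsilon>0$, the network of width $n\geq2$ is
\begin{align*}
\text{stem:}\quad & z^{(1)}_a=b^{\rm PE}_t+W^{\rm in}x_a\,,\\
\text{layer normalization:}\quad & s_a=(z_a-\av{z_a})/\rho_a\,,
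   \qquad \rho_a=\sqrt{\var z_a+\epsilon}\,,\\
\text{bulk:}\quad & z^{(\ell+1)}_a=z^{(\ell)}_a+By_a\,,\qquad 1\le\ell\le L-2\,,\\
\text{head:}\quad & z^{(L)}_a=b^{\rm head}+W^{\rm head}s^{(L-1)}_a\,.
\end{align*}
Each bulk block has its own weights and computes $y$ from $s=s^{(\ell)}$. In a
multilayer perceptron (MLP) block, $B=X$ and $y_a=\sigma(w_a)$, where
$w_a=Ws_a\in\mathbb R^{Mn}$ and $M\geq1$. In a multi-head self-attention (MHSA)
block, $B=U$. The vectors $q_a=Qs_a$, $k_a=Ks_a$, and $v_a=Vs_a$ are cut into $H$
heads of $C=n/H$ channels, and
\[
P^h_{ab}=\frac1{\sqrt C}\sum_{c=1}^Cq^h_{a;c}k^h_{b;c}\,,\qquad
\Omega^h=\mathcal A(P^h)\,,\qquad
y^h_{a;c}=\sum_b\Omega^h_{ab}v^h_{b;c}\,.
\]

Call a function \emph{regular} if it is smooth and it and each of its derivatives
are polynomially bounded. The map $\mathcal A$ may be any bounded regular function
that acts sample by sample, such as the bidirectional or masked softmax. The
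activation $\sigma$ is locally Lipschitz with polynomially bounded derivative; at
kinks we fix a value of $\sigma'$ and differentiate by the chain rule. For vision,
$x_a\in\mathbb R^{n_{\rm patch}}$ has bounded components. For language, $x_a$ is
one-hot and the head is tied: $W^{\rm head}=n^{-1/2}(W^{\rm in})^\top$, with no bias.

The scalings of Ref.~\cite{DYZ} fit in one table.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
group $J$ & initial variance & learning-rate factor $\lambda_J$\\\hline
$Q,K,V,U,W,X$; vision $W^{\rm in},W^{\rm head}$
  & $C_J/\text{fan-in}$ & $\Lambda_J/\text{fan-in}$\\
$b^{\rm PE}$; language $W^{\rm in}$ & $C_J$ & $\Lambda_J$\\
$b^{\rm head}$ & $0$ & $\Lambda_{\rm bias}$\\\hline
\end{tabular}
\end{center}
The $C_J$ and $\Lambda_J$ are positive constants; their positivity matters only for
lower bounds. The parameters $\theta_\mu$ are independent. Within a group they are
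rescaled copies of a fixed symmetric law with all moments finite, such as a
uniform, normal, or truncated normal. The neural tangent kernel is
\[
\widehat H^{(\ell)}_{(a;i)(b;j)}=\sum_\mu\lambda_{J(\mu)}
\frac{\partial z^{(\ell)}_{a;i}}{\partial\theta_\mu}
\frac{\partial z^{(\ell)}_{b;j}}{\partial\theta_\mu}\,.
\]
Implied constants may depend on $L$, $T$, $|\mathcal D|$, and the constants, laws, and
functions fixed above. Unless we say otherwise, they do not depend on $n$, $H$, $C$,
$M$, or the input and output dimensions.

\subsection{A Crash Course on Velocities and Averages}\label{sub:tools}

\subsubsection{Velocities}

Give each parameter a velocity $\dot\theta_\mu=\pm\sqrt{\lambda_{J(\mu)}}$, with fair
signs independent of one another and of $\theta$. For any function $f$ of the
parameters, put $\dot f=\sum_\mu\dot\theta_\mu\,\partial f/\partial\theta_\mu$.
Averaging over the signs gives\footnote{This is Hutchinson's
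device~\cite{Hutchinson}. It has been used numerically to estimate
gradients~\cite{Baydin} and neural tangent kernels~\cite{Deng}.}
\begin{equation}\label{eq:velocity}
\E\,\widehat H_{(a;i)(b;j)}=\E[\dot z_{a;i}\dot z_{b;j}]\,,
\qquad \E[f\dot g]=0\,.
\end{equation}
So for each signal $y$ we need follow only one Gram matrix,
\[
\Gamma(y)=\begin{pmatrix}\av{yy}&\av{y\dot y}\\
\av{\dot yy}&\av{\dot y\dot y}\end{pmatrix},
\]
and its mean is block diagonal.

\subsubsection{Three Rules}

Write $\xi=\Om(\delta)$ if $(\E|\xi|^p)^{1/p}=O(\delta)$ for every finite $p$,
uniformly in any indices on $\xi$. By the inequalities of H\"older, Minkowski, and
Jensen, the class $\Om(1)$ is closed under products, averages, polynomially
bounded maps, and conditional expectations. Given an error scale
$\eta\in[1/n,2]$, write
\[
\xi\approx\xi'\qquad\text{if}\qquad
\xi-\xi'=\Om(\sqrt\eta)\quad\text{and}\quad\E[\xi-\xi']=O(\eta)\,.
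\]
This relation is transitive. If $\xi\approx x$ with $x$ deterministic, then
$\E\xi=x+O(\eta)$ and $\xi\approx\E\xi$.

Below, $\E_*$ is a conditional expectation, vectors have a fixed dimension, $\phi$ is
regular, and $\langle\phi\rangle_\Sigma$ is the mean of $\phi$ under the centered
Gaussian of covariance $\Sigma$.\footnote{The rules are classical. The first is the
moment bound behind the law of large numbers. The second is Lindeberg's
exchange~\cite{Lindeberg}, applied to fully connected networks in
Refs.~\cite{Hanin21,GKR}. The third is Taylor's theorem with Price's
formula~\cite{Price}.}

\begin{arule}[Averages]\label{rule:avg}
If $\xi_1,\dots,\xi_N=\Om(1)$ are conditionally independent, then
\[
\frac1N\sum_j\xi_j=\frac1N\sum_j\E_*\xi_j+\Om(N^{-1/2})\,.
\]
The error has mean zero, so the two averages are $\approx$ when $1/N\le\eta$.
\end{arule}
\begin{proof}
For even $p$, expand $\E[\sum_j(\xi_j-\E_*\xi_j)]^p$, one component at a time. A term
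vanishes if some index occurs in it exactly once. That leaves $O(N^{p/2})$ terms,
each $O(1)$.
\end{proof}

\begin{arule}[Gaussian replacement]\label{rule:gauss}
If the $\xi_j$ are also conditionally symmetric, then
\[
\E_*\,\phi\Big(\frac1{\sqrt N}\sum_j\xi_j\Big)
=\langle\phi\rangle_{\widehat\Sigma}+\Om(1/N)\,,
\qquad\widehat\Sigma=\frac1N\sum_j\E_*[\xi_j\xi_j^\top]\,.
\]
\end{arule}
\begin{proof}
Replace the $\xi_j$, one at a time, by conditionally independent centered
Gaussians with the same conditional covariances. These too are $\Om(1)$. At each
exchange, Taylor-expand $\phi$ around the normalized sum of the other $N-1$ terms,
which is $\Om(1)$ by Rule~\ref{rule:avg}. The conditional moments agree through
third order, so the exchange costs $\Om(N^{-2})$. There are $N$ exchanges.
\end{proof}

\begin{arule}[Substitution]\label{rule:sub}
Let $x$ and $\Sigma$ be deterministic and bounded. If $\xi\approx x$, then
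$\phi(\xi)\approx\phi(x)$. If $\widehat\Sigma\approx\Sigma$ and both are positive
semidefinite, then
$\langle\phi\rangle_{\widehat\Sigma}\approx\langle\phi\rangle_\Sigma$.
\end{arule}
\begin{proof}
The first claim follows from
$\phi(\xi)=\phi(x)+\nabla\phi(x)\cdot(\xi-x)+\Om(\eta)$. For the second, fix
$\widehat\Sigma$ and put $\Sigma_u=(1-u)\Sigma+u\widehat\Sigma$ and
$D=\frac12\sum_{k,l}(\widehat\Sigma-\Sigma)_{kl}\partial_k\partial_l$. Realize
$\Sigma_u$ as the covariance of $\sqrt{1-u}\,g+\sqrt u\,\hat g$, with $g,\hat g$
independent Gaussians. Integration by parts gives
$\frac{d}{du}\langle\phi\rangle_{\Sigma_u}=\langle D\phi\rangle_{\Sigma_u}$, even for
singular covariances. Using this twice,
\[
\langle\phi\rangle_{\widehat\Sigma}=\langle\phi\rangle_\Sigma
+\langle D\phi\rangle_\Sigma+\int_0^1(1-u)\langle D^2\phi\rangle_{\Sigma_u}\,du\,.
\]
The middle term is linear in $\widehat\Sigma-\Sigma$ with bounded deterministic
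coefficients, and the last is $\Om(\eta)$.
\end{proof}

\subsubsection{Fresh Matrices}

Call a signal $y$ \emph{tame} if the components of $y$ and $\dot y$ are $\Om(1)$, and
\emph{self-averaging} if $\Gamma(y)\approx\E\Gamma(y)$. Let $J$ be a matrix from the
first row of the table, with fan-in $m$, that has not been used to compute $y$.
For $r=Jy$, the product rule gives
\begin{equation}\label{eq:fresh}
(r_{a;i},\dot r_{a;i})_a=\sum_{j=1}^m
\big(J_{ij}y_{a;j},\ J_{ij}\dot y_{a;j}+\dot J_{ij}y_{a;j}\big)_a\,.
\end{equation}
Condition on all earlier parameters and velocities. The vectors~\eqref{eq:fresh}
are then i.i.d.\ in $i$, each is a sum of independent symmetric terms, and their
covariance is
\begin{equation}\label{eq:freshcov}
\widehat\Sigma^J=C_J\,\Gamma(y)+\Lambda_J\diag(0,\av{yy})\,.
\end{equation}
If $y$ is tame, the summands are $\Om(m^{-1/2})$. Hence $r$ is tame by
Rule~\ref{rule:avg}, and Rule~\ref{rule:gauss} applies with $N=m$ to any fixed number
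of its neurons.

\subsection{Statistics of Preactivations and Neural Tangent Kernels}
\label{sub:main}

Let's set out the whole result before proving it. Within each block, define
\[
\E\Gamma(s)=\diag(F,\Xi)\,,\quad \E\Gamma(y)=\diag(R,S)\,,\quad
F^J=C_JF\,,\quad \Xi^J=C_J\Xi+\Lambda_JF\,.
\]
The input kernel $G^{(0)}_{ab}$ is $\av{x_ax_b}$ for vision and $x_a\cdot x_b$ for
language. Within one head, viewing $q_c$ and $k_c$ as vectors indexed by $a$, we have
\begin{equation}\label{eq:scores}
(P,\dot P)=\frac1{\sqrt C}\sum_{c=1}^C
\big(q_c\otimes k_c,\ \dot q_c\otimes k_c+q_c\otimes\dot k_c\big)\,,\qquad
\Omega=\mathcal A(P)\,,\quad\dot\Omega=\mathcal A'(P)[\dot P]\,.
\end{equation}

\begin{theorem}
\textup{(a)} For all $n$, $H$, and $C$, the preactivations have mean zero and
\begin{equation}\label{eq:diagonal}
\E\big[z^{(\ell)}_{a;i}z^{(\ell)}_{b;j}\big]=\delta_{ij}G^{(\ell)}_{ab}\,,\qquad
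\E\,\widehat H^{(\ell)}_{(a;i)(b;j)}=\delta_{ij}\Theta^{(\ell)}_{ab}\,.
\end{equation}
Both kernels are $O(1)$, with diagonal entries bounded away from zero, and
$G^{(\ell)}_{aa}/\ell$ is bounded independently of the depth. They satisfy, exactly,
\begin{align}
G^{(1)}_{ab}&=C_{\rm in}G^{(0)}_{ab}+C_{\rm PE}\delta_{t_at_b}\,,&
\Theta^{(1)}_{ab}&=\Lambda_{\rm in}G^{(0)}_{ab}+\Lambda_{\rm PE}\delta_{t_at_b}\,,
\label{eq:stem}\\
G^{(\ell+1)}&=G^{(\ell)}+C_BR\,,&
\Theta^{(\ell+1)}&=\Theta^{(\ell)}+C_BS+\Lambda_BR\,,\label{eq:bulk}\\
G^{(L)}_{ab}&=F^{\rm head}_{ab}\,,&
\Theta^{(L)}_{ab}&=\Xi^{\rm head}_{ab}+\Lambda_{\rm bias}\,.\label{eq:head}
\end{align}
For the tied head, take $(C_{\rm head},\Lambda_{\rm head},\Lambda_{\rm bias})
=(C_{\rm in},\Lambda_{\rm in},0)$ and, at $\ell=L$, let $i,j$ be words absent from the
samples of $a$ and $b$. The remaining words obey~\eqref{eq:tied} below.

\smallskip\noindent
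\textup{(b)} Let $\sigma$ be regular and $\eta=1/H+1/C$. Up to errors $O(\eta)$,
\begin{align}
\text{normalization:}\quad&(F_{ab},\Xi_{ab})=
\frac{(G_{ab},\Theta_{ab})}{\sqrt{G_{aa}+\epsilon}\sqrt{G_{bb}+\epsilon}}\,,
\label{eq:LN}\\
\text{MHSA:}\quad&R=\langle\Omega F^V\Omega^\top\rangle\,,\qquad
S=\langle\Omega\,\Xi^V\Omega^\top+\dot\Omega F^V\dot\Omega^\top\rangle\,,
\label{eq:MHSA}\\
\text{MLP:}\quad&R_{ab}=\langle\sigma(w_a)\sigma(w_b)\rangle_{F^W}\,,\qquad
S_{ab}=\langle\sigma'(w_a)\sigma'(w_b)\rangle_{F^W}\,\Xi^W_{ab}\,.\label{eq:MLP}
\end{align}
The brackets in~\eqref{eq:MHSA} treat $(P,\dot P)$ as a centered Gaussian of covariance
\begin{equation}\label{eq:scorecov}
\diag\big(F^Q\otimes F^K,\ \Xi^Q\otimes F^K+F^Q\otimes\Xi^K\big)\,.
\end{equation}
Moreover, in expectations of regular functions and up to $O(\eta)$, the scores of
any fixed number of heads in a block are independent with this law. In the same
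sense, any fixed number of neurons of $w$ are independent Gaussians of
covariance $F^W$.

\smallskip\noindent
\textup{(c)} If $C$ is held fixed, \textup{(b)} holds with $\eta=1/H$, and so with
errors $O(1/n)$, after one change. The law of $(P,\dot P)$ is now that
of~\eqref{eq:scores} with independent centered Gaussians
$q_c,\dot q_c,k_c,\dot k_c$ of covariances $F^Q,\Xi^Q,F^K,\Xi^K$.
\end{theorem}

In the vocabulary of Ref.~\cite{DYZ}, the terms with an explicit $\Lambda_J$ are the
additive contributions and the terms with $\Xi$ are the cumulative ones.

The proof is one induction. For (a), we'll show that each $z^{(\ell)}$ with $\ell<L$
is tame and centered, satisfies~\eqref{eq:diagonal}, and has
$\av{z_a},\av{\dot z_a}=\Om(n^{-1/2})$. For (b) and (c), we'll show that it is also
self-averaging. Only this last property needs $\sigma$ to be regular.

\subsubsection{Stem Block}

The neurons $(z^{(1)}_{a;i},\dot z^{(1)}_{a;i})_a$ are i.i.d.\ and centered, with the
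covariances~\eqref{eq:stem}. They are $\Om(1)$: for vision by~\eqref{eq:fresh}, and for
language because each component is a sum of two $\Om(1)$ terms.
Rule~\ref{rule:avg} with $N=n$ gives the rest of the induction hypothesis.

\subsubsection{Layer Normalization}

Differentiating the definition of $s_a$ gives
\begin{equation}\label{eq:sdot}
\dot s_a=\big(\dot z_a-\av{\dot z_a}-s_a\,\av{s_a\dot z_a}\big)/\rho_a\,.
\end{equation}
Since $\rho_a\ge\sqrt\epsilon$, the signal $s$ is tame.

The entries of $\Gamma(s)$ are polynomials in $\Gamma(z)$, $\av{z_a}$,
$\av{\dot z_a}$, and $1/\rho_a$, and $u\mapsto(u+\epsilon)^{-1/2}$ extends from
$u\ge0$ to a regular function. Rule~\ref{rule:sub} therefore lets us substitute
$\Gamma(z)\approx\diag(G,\Theta)$ and $\av{z_a},\av{\dot z_a}\approx0$. This removes
every subtracted term in $s_a$ and $\dot s_a$ and turns $\rho_a$ into
$\sqrt{G_{aa}+\epsilon}$. Thus $s$ is self-averaging and~\eqref{eq:LN} holds.
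By~\eqref{eq:freshcov}, every fresh matrix applied to $s$ now has
\begin{equation}\label{eq:settled}
\widehat\Sigma^J\approx\diag(F^J,\Xi^J)\,.
\end{equation}

\subsubsection{Multi-Head Self-Attention Block}

Condition on the earlier blocks. The signals $q,k,v$ are tame and conditionally
independent, with i.i.d.\ symmetric neurons. So the summands in~\eqref{eq:scores} are
conditionally independent, symmetric, and $\Om(1)$. Rule~\ref{rule:avg} gives
$P,\dot P=\Om(1)$. In each head and channel,
\[
\binom{y_c}{\dot y_c}=\boldsymbol\Omega\binom{v_c}{\dot v_c}\,,\qquad
\boldsymbol\Omega=\begin{pmatrix}\Omega&0\\ \dot\Omega&\Omega\end{pmatrix},
\]
so $y$ is tame.

The matrix $\Gamma(y)$ is an average over $H$ conditionally i.i.d.\ heads. Using
Rule~\ref{rule:avg} with $N=H$ and then integrating out the values,
\[
\Gamma(y)\approx\E_*\Gamma(y)
=\E_*\big[\boldsymbol\Omega\,\widehat\Sigma^V\boldsymbol\Omega^\top\big]\,.
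\]
Each entry on the right is a finite sum of entries of $\widehat\Sigma^V$ times factors
$\E_*\phi(P,\dot P)$ with $\phi$ regular. We claim that
$\E_*\phi(P,\dot P)\approx\langle\phi\rangle$.
\begin{itemize}
\item For (b), the conditional covariance of a summand in~\eqref{eq:scores} is bilinear
in $\widehat\Sigma^Q$ and $\widehat\Sigma^K$. By~\eqref{eq:settled} and
Rule~\ref{rule:sub}, it is $\approx$ the matrix~\eqref{eq:scorecov}. Apply
Rule~\ref{rule:gauss} with $N=C$, and then Rule~\ref{rule:sub}.
\item For (c), $\phi(P,\dot P)$ is a regular function of a fixed number of neurons of
$q$ and $k$ and their velocities. Apply Rule~\ref{rule:gauss} to these jointly, with
$N=n$, and then Rule~\ref{rule:sub}.
\end{itemize}
One more use of Rule~\ref{rule:sub}, for the products, gives
$\Gamma(y)\approx\langle\boldsymbol\Omega\diag(F^V,\Xi^V)\boldsymbol\Omega^\top\rangle$.
So $y$ is self-averaging, and the diagonal blocks give~\eqref{eq:MHSA}. For the
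statement about several heads, stack their summands into one vector in the proof
of the claim; distinct heads are conditionally uncorrelated.

\subsubsection{Multilayer Perceptron Block}

Condition on the earlier blocks again. Since $w$ is tame, so is $y=\sigma(w)$, whose
velocity is $\dot y=\sigma'(w)\dot w$. Each entry of $\Gamma(y)$ is the average of a
regular function $\phi(w_i,\dot w_i)$ over $Mn$ conditionally i.i.d.\ neurons. The
three rules, in order, give
\[
\av{\phi(w,\dot w)}\approx\E_*\phi(w_1,\dot w_1)
\approx\langle\phi\rangle_{\widehat\Sigma^W}
\approx\langle\phi\rangle_{\diag(F^W,\Xi^W)}\,.
\]
So $y$ is self-averaging. Under the last Gaussian, $w$ and $\dot w$ are independent,
which gives~\eqref{eq:MLP}. The last two steps apply equally to a function of any
fixed number of neurons.

\subsubsection{Skip Connection}

Both kinds of block end with $z'=z+By$. Condition on everything before $B$ and put
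$Z_i=(z_{a;i},\dot z_{a;i})_a$. By~\eqref{eq:fresh}, the new vectors $Z_i'$ are
$\Om(1)$ and conditionally independent, with
\begin{equation}\label{eq:skip}
\E_*Z_i'=Z_i\,,\qquad
\E_*\big[Z_i'Z_j'^{\top}\big]=Z_iZ_j^\top+\delta_{ij}\widehat\Sigma^B\,.
\end{equation}
Taking expectations and using~\eqref{eq:velocity}, we see that $z'$ is centered and
that~\eqref{eq:diagonal} and~\eqref{eq:bulk} hold. Rule~\ref{rule:avg} with $N=n$ gives
$\av{z'_a},\av{\dot z'_a}=\Om(n^{-1/2})$ and
$\Gamma(z')\approx\Gamma(z)+\widehat\Sigma^B$. So $z'$ is self-averaging whenever $z$
and $y$ are, and the induction is complete.

The increments $R_{aa}$ are bounded independently of the depth, because
$\av{s_a^2}\le1$. For MHSA, $R_{aa}\le C_V\sup(\sum_b|\Omega_{ab}|)^2$. For an MLP and
even $p$, only even powers of the $s_{a;j}$ survive in $\E[w_{a;i}^p\mid s]$, so this
moment is at most a constant times $(\av{s_a^2})^{p/2}$. Thus $G^{(\ell)}_{aa}$ grows
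at most linearly. Since $R$ and $S$ are positive semidefinite, we also have
$G^{(\ell)}_{aa}\ge C_{\rm PE}$ and $\Theta^{(\ell)}_{aa}\ge\Lambda_{\rm PE}$ for
$\ell<L$.

\subsubsection{Head Block}

\begin{center}\textit{Vision: one more fresh matrix}\end{center}

Equations~\eqref{eq:fresh} and~\eqref{eq:freshcov}, together with the independent
velocity of the bias, give~\eqref{eq:diagonal} and~\eqref{eq:head}. Both lower bounds
follow once $F_{aa}$ is bounded below. By~\eqref{eq:diagonal},
$\E\var z_a=(1-1/n)G_{aa}$, so Cauchy--Schwarz and tameness give
\begin{equation}\label{eq:CS}
F_{aa}=\E\Big[\frac{\var z_a}{\rho_a^2}\Big]
\ge\frac{(\E\var z_a)^2}{\E[\rho_a^2\var z_a]}\ge\text{const}>0\,.
\end{equation}

\begin{center}\textit{Language: tied word embeddings}\end{center}

Let $e_i$ be column $i$ of $W^{\rm in}$, so that
$z^{(L)}_{a;i}=\sqrt n\,\av{e_is_a}$. The columns of words absent from the two samples
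have not been used in computing their signals. They form a fresh matrix, and the
vision argument applies unchanged.

For an arbitrary word $i$, apply Rule~\ref{rule:avg} at the stem and at each
step~\eqref{eq:skip}. It gives $\av{e_iz_a}=C_{\rm in}x_{a;i}+\Om(n^{-1/2})$ and
$\av{\dot e_iz_a},\av{e_i\dot z_a}=\Om(n^{-1/2})$. With~\eqref{eq:sdot}, this yields
\begin{equation}\label{eq:tied}
z^{(L)}_{a;i}=\sqrt n\,\frac{C_{\rm in}x_{a;i}}{\rho_a}+\Om(1)\,,\qquad
\dot z^{(L)}_{a;i}=-\sqrt n\,\frac{C_{\rm in}x_{a;i}}{\rho_a^2}\,\av{s_a\dot z_a}
+\Om(1)\,,
\end{equation}
where the right-hand sides refer to block $L-1$. So outputs and velocities are
$\Om(1)$ for every word except the one that sits at $a$. Its output is of order
$\sqrt n$, which is the contact term that Ref.~\cite{DYZ} points out in a footnote.
In case (c) we have $\av{s_a\dot z_a}=\Om(n^{-1/2})$, so even its velocity is
$\Om(1)$. This proves the theorem.\qed

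\section{Practical Consequences}\label{sec:practice}

\epigraph{\textit{More than meets the eye.}}{\textit{The Transformers}}

Two matters remain for the practitioner. Some activations are not smooth
(\S\ref{sub:kinks}), and learning rates are chosen one group at a time
(\S\ref{sub:rates}). Throughout this Part, $\sigma$ is nonconstant and $\sigma'$ is
continuous outside a null set.

\subsection{Activations with Kinks}\label{sub:kinks}

For such activations, \texttt{ReLU} among them, parts (b) and (c) hold with errors
$o(1)$ as $\eta\to0$. To see this, read $\xi\approx\xi'$ as $\xi-\xi'\to0$ in every
$L^p$, under which the rules keep their proofs. By (a), we may pass to a
subsequence on which all the kernels converge.

Only the MLP step changes. There $\phi$ is polynomially bounded. It is also
continuous almost everywhere under the limiting Gaussian, since each $w_a$ has
positive variance by~\eqref{eq:CS}. We can therefore squeeze it between regular
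functions $\phi_-\le\phi\le\phi_+$ whose means under that Gaussian are as close as we
like. Rules~\ref{rule:gauss} and~\ref{rule:sub}, applied to $\phi_\pm$, then give
$\E_*\phi(w_1,\dot w_1)\approx\langle\phi\rangle_{\diag(F^W,\Xi^W)}$, as needed.

\subsection{Learning Rates, Group by Group}\label{sub:rates}

\subsubsection{Vanilla SGD}

The kernel $\Theta^{(L)}_{aa}$ is linear in the $\Lambda$'s. The \emph{share} of a group
$J$ is what remains when all other $\Lambda$'s are set to zero, and it is $O(1)$ by
(a). Suppose that $\mathcal A$ is a softmax, that $a$ attends to at least two tokens,
and that $G^{(0)}_{aa}$ is bounded below. We'll show that every share is then bounded
below for large $n$, whatever $H$ and $C$ are.

First look at the group's own block. The stem and head are covered
by~\eqref{eq:stem} and~\eqref{eq:CS}. In the bulk, restrict to the tokens of the sample
of $a$. By~\eqref{eq:skip} and Rule~\ref{rule:avg}, the least eigenvalue of $\av{zz}$ is
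at least $C_{\rm PE}-\Om(n^{-1/2})$. By tameness, $\av{ss}$ therefore lies in a fixed
compact set of positive definite matrices with probability at least $1/2$.

Now condition on the earlier blocks. By Rule~\ref{rule:gauss}, the group's
contribution to $C_BS_{aa}+\Lambda_BR_{aa}$ is given by~\eqref{eq:MHSA}
or~\eqref{eq:MLP} at $(F,\Xi)=(\av{ss},0)$, up to a small error. For MHSA, the error is
$\Om(1/C)$ when $C$ is large, and for the finitely many smaller $C$ we use the law in
(c), with error $\Om(1/n)$. For an MLP, we first bound $\sigma^2$ and $\sigma'^2$ below by
smooth bump functions, and the error is $\Om(1/n)$. In every case we get a continuous
function of $\av{ss}$ that is strictly positive on the compact set. This is clear for
$U,V,W,X$. For $Q$ and $K$, the unmasked entries in row $a$ of $\dot P$ are almost surely
not all equal, so row $a$ of $\dot\Omega$ is nonzero.

Later bulk blocks cannot decrease the share, by~\eqref{eq:bulk}. At the last
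normalization, $1-\av{s_a^2}=\epsilon/\rho_a^2$, so~\eqref{eq:sdot} gives
$\av{\dot s_a^2}\ge\epsilon^2\rho_a^{-6}\var\dot z_a$. Cauchy--Schwarz, as
in~\eqref{eq:CS}, bounds $\Xi_{aa}$ below, and~\eqref{eq:head} finishes the argument.

\subsubsection{AdamW}

Let $\gamma_J$ be the root-mean-square derivative of one output, taken over the
initialization and the $|J|$ parameters of the group. Ref.~\cite{DYZ} prescribes for
AdamW the factor $\widetilde\lambda_J\sim\lambda_J\gamma_J$, counting only the
word-embedding columns in use. The share of $J$ equals $\lambda_J|J|\gamma_J^2$, and
we have just shown that it is of order one. The prescription thus becomes
\[
\widetilde\lambda_J\sim\sqrt{\lambda_J/|J|}\,,
\]
which reproduces the whole list in Ref.~\cite{DYZ}:
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
patchify & word, positional & $Q,K,V,U$ & $W$ & $X$ & $W^{\rm head}$
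  & $b^{\rm head}$\\\hline
$\frac1{n_{\rm patch}\sqrt n}$ & $\frac1{\sqrt n}$ & $\frac1{n\sqrt n}$
  & $\frac1{n\sqrt{Mn}}$ & $\frac1{Mn\sqrt n}$ & $\frac1{n\sqrt{n_{\rm out}}}$
  & $\frac1{\sqrt{n_{\rm out}}}$\\\hline
\end{tabular}
\end{center}

\appendix
\section{A Head Count}\label{app:heads}

\epigraph{\textit{One shall stand, one shall fall.}}{Optimus Prime}

Ref.~\cite{DYZ} asserts~\eqref{eq:LN} with error $O(1/n)$, and Gaussian scores with
error $O(1/C)$, without any condition on $H$. We'll show that both errors can be as
large as $1/H$. The first assertion therefore fails when $C\to\infty$, and the second
when $H\ll C$. In the complementary regimes, the theorem gives
them.\footnote{That finitely many heads leave randomness in the wide limit is
known~\cite{Hron,Sakai,ZhuLi}; see also Ref.~\cite{Ageev} for its suppression by many
heads.}

Take one sample of two distinct words, and let the first two bulk blocks be
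bidirectional softmax attention. Put $g=G^{(2)}_{aa}$ and $u=\var z^{(2)}_a$. Then
$F^{(2)}_{aa}=\E[u/(u+\epsilon)]$ and $\E u\le g$, while
\[
\frac g{g+\epsilon}-\frac u{u+\epsilon}
=\frac\epsilon{(g+\epsilon)^2}\big[(g-u)+\psi(u)\big]\,,\qquad
\psi(u)=\frac{(u-g)^2}{u+\epsilon}\,.
\]
Integrating out $U$ and $V$ turns $u$ into
\[
\tilde u=u_1+\frac\kappa H\sum_{h=1}^HY_h\,,\qquad
Y_h=\big(\Omega^h\,\av{s^{(1)}s^{(1)}}\,\Omega^{h\top}\big)_{aa}\in[0,1]\,,
\]
where $u_1=\var z^{(1)}_a$ and $\kappa=(1-1/n)C_UC_V$. The function $\psi$ is convex,
and the $Y_h$ are i.i.d.\ given the stem, so
\[
\E\psi(u)\ge\E\psi(\tilde u)
\ge\frac{\kappa^2}H\,\E\Big[\frac{\Var_*Y_1}{u_1+\kappa+\epsilon}\Big]\,.
\]
Let $C\to\infty$, with $H$ arbitrary. In probability, $u_1\to G^{(1)}_{aa}>0$ and
$\av{s^{(1)}s^{(1)}}\to fI$ for some $f>0$. By Rule~\ref{rule:gauss}, $\Var_*Y_1$ tends to
the variance of $f[p^2+(1-p)^2]$, where $p$ is the logistic function of a nondegenerate
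Gaussian. This variance is positive. Hence, for large $C$,
\[
\frac{G^{(2)}_{aa}}{G^{(2)}_{aa}+\epsilon}-F^{(2)}_{aa}
\ge\frac{\text{const}}H=\text{const}\cdot\frac Cn\,.
\]

For the scores of the second attention block, put $\chi(u)=u^2/(u+\epsilon)^2$.
Rule~\ref{rule:gauss} gives
\[
\E P_{aa}^4-3\big(\E P_{aa}^2\big)^2=3(C_QC_K)^2\Var\chi(u)+O(1/C)\,.
\]
Since $\chi'$ is bounded below on compact subsets of $(0,\infty)$, the same conditional
variance gives $\Var\chi(\tilde u)\ge\text{const}/H$. Rule~\ref{rule:avg}, applied to the
rows of $U$ and then to those of $V$, gives $u=\tilde u+\Om(n^{-1/2})$, and $\chi$ is
Lipschitz. So for large $C$ the fourth cumulant of $P_{aa}$ is at least
$\text{const}/H-O(1/C)$.

\end{document}
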